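# The Optimal Sample Complexity of Learning with Dissimilarity Functions

Claude

*Autonomous unpublished manuscript*

**Wang, Sugiyama, Yang, Hatano, and Feng proved that an $(\epsilon,\gamma,B)$-good dissimilarity function admits a voting classifier with error $\epsilon+\delta$ at margin $\gamma/2B$, built from $O(B^2\gamma^{-2}\ln(1/\delta))$ random pairs of examples. We raise the margin to $\gamma/2$, lower the number of pairs to $O(\sqrt B\gamma^{-2}\ln(1/\delta))$, and prove that this number is necessary. We then determine how many examples are needed to find an accurate classifier, up to absolute constants and jointly in all four parameters. The answer has a sharp threshold. If $B<4$ and $\gamma>1-(2-\sqrt B)^2$, a trimmed vote learns from a number of examples logarithmic in $1/\delta$. Otherwise every learner needs polynomially many. The lower bounds hold even for metrics, and for $\epsilon=0$ the optimum is attained in polynomial time.**

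## 1 Introduction

Images, strings, and graphs are often easier to compare than to describe by features. A learner working with such data knows an object only through its dissimilarities to other objects. Two questions arise: which dissimilarity functions make learning possible, and how many examples does it take?

Balcan and Blum (2006) addressed the first question for bounded similarities, through a condition on weighted averages. Wang, Sugiyama, Yang, Hatano, and Feng (2009) gave a condition that involves only comparisons. They call a dissimilarity $(\epsilon,\gamma,B)$-good if, after each class is reweighted by a factor of at most $\sqrt B$, all but an $\epsilon$ fraction of the examples lie nearer to their own class with advantage $\gamma$. Their main theorem says that $16B^2\gamma^{-2}\ln(1/\delta)$ random pairs support a convex combination of comparisons with error $\epsilon+\delta$ at margin $\gamma/2B$. The coefficients depend on the unknown reweighting. Including the examples used to learn them, their total is $\tilde O(B^2/(\gamma^2\delta^2))$.

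Balcan, Blum, and Srebro (2008) introduced an $L_1$ analysis of similarity functions. Applied to pairs, it gives margin $\gamma/2$ and replaces $B^2$ by $B$. Kar and Jain (2011) placed similarities and dissimilarities in a common framework, and Perrot and von Luxburg (2019) analyzed boosting from passively observed comparisons. To our knowledge, neither the optimal number of pairs nor the optimal total sample size has been determined.

This letter determines both. The optimal number of pairs is of order $\sqrt B\gamma^{-2}\ln(1/\delta)$. The number of examples needed to learn to error $\epsilon+\delta$ with probability $1-\delta$ is of order

$$
\frac{\sqrt B}{\gamma^2}\ln\frac1\delta+\frac{\Psi(B)/\gamma^2+\ln(1/\delta)}{\delta^2/(\epsilon+\delta)+(\gamma-\gamma_*)_+^2},\tag{1.1}
$$

where $t_+=\max(t,0)$ and

$$
\Psi(B)=\Big(1-\frac1B\Big)^2\ln\frac{B^2}{B-1},\qquad \Psi(1)=0,\qquad \gamma_*=1-\big(2-\sqrt B\big)_+^2 .
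$$

No logarithmic factor is hidden. For $B\ge2$, $\Psi(B)$ is of order $\ln B$. The upper and lower bounds match for every $B\ge1$, $\gamma\le1/8$, $\epsilon\le1/8$, and $\delta\le10^{-3}$.

Section 2 proves these bounds and compares them with earlier theory. Section 3 gives an efficient algorithm for $\epsilon=0$, and section 4 concludes.

## 2 Theory

We first prove upper bounds, moving from the existence of a classifier to learning it. We then show that every term is needed.

**2.1 Notations.** A dissimilarity is a nonnegative function $d$ on $X\times X$. Examples $z=(x,y)$ follow a distribution $P$ on $X\times\{-1,1\}$ with class-conditional distributions $p_+$ and $p_-$. All functions are assumed measurable. We put $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ for $t\le0$. A *random pair* is a draw $(a,b)$ from $p_+\times p_-$. Its base classifier is

$$h_{a,b}(x)=\operatorname{sgn}[d(x,b)-d(x,a)].$$

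For independent random pairs $(a_1,b_1),\dots,(a_n,b_n)$, we write $h_{ij}=h_{a_i,b_j}$.

Throughout, $B\ge1$, $0<\gamma\le1$, $0\le\epsilon\le1$, and $0<\delta\le1/2$. The letters $C$ and $c$ denote positive absolute constants.

**Definition 1** (Wang et al., 2009). *The function $d$ is $(\epsilon,\gamma,B)$-good for $P$ if there are probability distributions $q_\pm\le\sqrt B\,p_\pm$ and a set $G$ with $P(G)\ge1-\epsilon$ such that every $(x,y)\in G$ satisfies*

$$\Pr_{x'\sim q_y,\;x''\sim q_{-y}}\big(d(x,x')<d(x,x'')\big)\ge\frac{1+\gamma}2,\tag{2.1}$$

*where $x'$ and $x''$ are independent.*

For either label, equation 2.1 implies $E_{a\sim q_+,b\sim q_-}[y\,h_{a,b}(x)]\ge\gamma$.

We use the sampling scheme of Wang et al., which has one set of pairs and one ordinary training set.

**Definition 2.** *A learner with budget $N$ knows $\epsilon,\gamma,B,\delta$. It receives $N$ random pairs and $N$ examples from $P$, all independent, and sees their labels and mutual dissimilarities. It returns, possibly at random, a classifier that accesses $x$ only through the dissimilarities between $x$ and these $3N$ objects. It succeeds on a problem if its error is at most $\epsilon+\delta$ with probability at least $1-\delta$. The sample complexity $N^*$ is the least budget with which some learner succeeds on all $(\epsilon,\gamma,B)$-good problems.*

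We abbreviate

$$W=\sqrt B,\quad \beta=\min(1,W-1),\quad \Delta=(\gamma-\gamma_*)_+,\quad \kappa=\frac{\delta^2}{\epsilon+\delta},\quad L=\ln\frac1\delta .$$

Note that $\gamma_*=1-(1-\beta)^2\ge\beta$.

Two elementary facts will be needed. First,

$$\frac{d\ln\Psi(1+t)}{d\ln t}=\frac{2+(t-1)/\ln((1+t)^2/t)}{1+t}\in(0,2].$$

So $\Psi$ is increasing, and

$$\Psi(1+rt)\le r^2\Psi(1+t)\ \text{ for } r\ge1,\qquad \Psi(1+\gamma)\le\gamma^2\ln(4/\gamma),\tag{2.2}$$

where the second inequality follows from the definition. Second,

$$\frac{\ln(4/\gamma)}{\kappa'}\le\frac{12L}{\gamma^2}+\frac{4L}{\kappa'}\qquad\text{for all }\kappa'\ge\kappa.\tag{2.3}$$

Indeed, if $\delta^2\le\gamma$, then $\ln(4/\gamma)\le4L$. Otherwise $1/\kappa'\le2/\gamma$, and the left side is at most $8/\gamma^2$.

**2.2 Sufficient Sample Sizes for Learning with Dissimilarity Functions.**

*2.2.1 Existence of a Large-Margin Classifier.* Rejection sampling turns a draw from $p_\pm$ into a draw from $q_\pm$ with probability $1/W$. Both members of a pair survive with probability only $1/B$. We therefore filter the two classes separately and pair the survivors afterward.

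**Theorem 1.** *Let $d$ be $(\epsilon,\gamma,B)$-good and $n\ge9\sqrt B\gamma^{-2}\ln(2/\delta^2)$. With probability at least $1-\delta$ over $n$ random pairs, some convex combination $f$ of at most $n$ of the classifiers $h_{ij}$ satisfies*

$$P\big(yf(x)\le\gamma/2\big)\le\epsilon+\delta .$$

**Proof.** Independently accept each $a_i$ with probability $W^{-1}(dq_+/dp_+)(a_i)$ and each $b_j$ with probability $W^{-1}(dq_-/dp_-)(b_j)$. The numbers $K_+,K_-$ of accepted objects are binomial with parameters $n$ and $1/W$. Given which indices are accepted, the accepted objects are independent draws from $q_+$ and $q_-$.

Match the first $K=\min(K_+,K_-)$ accepted objects of the two classes, and let $f$ be the average of the resulting base classifiers. If $K=0$, take $f=h_{11}$. For fixed $(x,y)\in G$, Hoeffding's inequality gives

$$\Pr\big(yf(x)\le\gamma/2\big)\le Ee^{-K\gamma^2/8}\le2Ee^{-K_+\gamma^2/8}=2\Big(1-\frac{1-e^{-\gamma^2/8}}W\Big)^n\le\delta^2,$$

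because $1-e^{-\gamma^2/8}\ge\gamma^2/9$. By Fubini's theorem and Markov's inequality, the examples of $G$ with margin at most $\gamma/2$ have mass above $\delta$ with probability at most $\delta$. The examples outside $G$ add at most $\epsilon$. ∎

For learning, we need a small family that contains a good classifier. Given $0<s\le1/2$, set $k=\lceil(1-s)n/W\rceil$. For $I,J\subseteq\{1,\dots,n\}$ of size $k$, define the *trimmed vote*

$$f_{I,J}=\frac1{k^2}\sum_{i\in I,\,j\in J}h_{ij}.$$

**Lemma 1.** *Let $d$ be $(\epsilon,\gamma,B)$-good and $n\ge4Ws^{-2}\ln(8/\delta^2)$. With probability at least $1-\delta/2$, some trimmed vote $f^*$ satisfies $P(yf^*(x)<\gamma-s)\le\epsilon+\delta/2$.*

**Proof.** Use the same rejection sampling. By the Chernoff bound,

$$\Pr(K<k)\le2e^{-s^2n/(2W)}\le\delta/4.$$

Condition on $K\ge k$. Let $I,J$ be the first $k$ accepted indices of each class, and put $f^*=f_{I,J}$.

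The set $I\times J$ splits into $k$ perfect matchings. Thus $f^*(x)$ is an average of $k$ identically distributed variables, each a mean of $k$ independent terms. By Jensen's inequality, its moment generating function is at most that of one such mean (Hoeffding, 1963). Hence, for $(x,y)\in G$ and $t>0$,

$$\Pr\big(yf^*(x)<\gamma-t\mid K\ge k\big)\le e^{-kt^2/2}.\tag{2.4}$$

Since $k\ge n/(2W)$, the right side is at most $\delta^2/8$ at $t=s$. By Markov's inequality, the failing part of $G$ has mass above $\delta/2$ with conditional probability at most $\delta/4$. ∎

*2.2.2 Learning Under Mild Reweighting.* When $\gamma>\gamma_*$, the right trimmed vote need not be identified. It suffices to compare the most favorable trimming for each label.

**Theorem 2.** *Let $d$ be $(\epsilon,\gamma,B)$-good with $\Delta>0$. Take $s=\Delta/10$ and $n\ge800\Delta^{-2}\ln(8/\delta^2)$. With probability at least $1-\delta$, the classifier*

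$$H(x)=\operatorname{sgn}\Big[\max_{I,J}f_{I,J}(x)+\min_{I,J}f_{I,J}(x)\Big]$$

*has error at most $\epsilon+\delta$. It can be evaluated with $O(n\ln n)$ comparisons.*

**Proof.** Since $\gamma_*<1$, we have $W<2$. Put $\phi(w)=1-(2-w)_+^2$. This function is nondecreasing and 2-Lipschitz on $[1,\infty)$, and $\phi(W)=\gamma_*$.

Two sets of size $k$ share at least $(2k-n)_+$ indices. So two trimmed votes share at least a fraction $(2-n/k)_+^2$ of their terms, and they differ everywhere by at most $2\phi(n/k)$. As $n/k\le W/(1-s)\le W+4s$, this difference is at most $2(\gamma_*+8s)$.

Take $f^*$ from lemma 1, and suppose that $yf^*(x)\ge\gamma-s$. If $y=1$, the maximum is at least $\gamma-s$ and the minimum is at least $\gamma-s-2(\gamma_*+8s)$. Their sum is at least $2(\Delta-9s)>0$. If $y=-1$, the sum is negative by the same argument. In both cases $H(x)=y$.

The maximum is attained by the $k$ nearest positive and the $k$ farthest negative objects, and the minimum by the opposite choice. Both are computed by sorting. ∎

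*2.2.3 Learning Under Arbitrary Reweighting.* In general, labeled examples must be used to choose among the trimmed votes. From now on take $s=\gamma/2$ and $B'=(1+3\gamma)B$, so that $(n/k)^2\le B'$. Define

$$
(f_0,\omega,\Lambda)=\begin{cases}(0,\;1,\;B'),&B'\ge2,\\[2pt] \Big(\dfrac{B'}{n^2}\sum_{i,j}h_{ij},\;\;1-B',\;\;\dfrac{B'}{B'-1}\Big),&B'<2.\end{cases}
$$

Every trimmed vote $f=\sum\alpha_{ij}h_{ij}$ can be written as

$$f=f_0+\omega\sum_{i,j}w_{ij}h_{ij},\qquad \sum_{i,j}w_{ij}=1,\qquad 0\le w_{ij}\le\Lambda/n^2.\tag{2.5}$$

In the first case take $w=\alpha$. In the second take $w_{ij}=(B'/n^2-\alpha_{ij})/(B'-1)$. The second form describes a vote by what it discards, which gives the correct order when $B$ is near 1.

In both cases $\omega^2\ln\Lambda\le4\Psi(B')$. Since $B'-1\le7\max(B-1,\gamma)$, equation 2.2 gives

$$D:=\frac{8\omega^2\ln\Lambda}{\gamma^2}\le C\Big(\frac{\Psi(B)}{\gamma^2}+\ln\frac4\gamma\Big).\tag{2.6}$$

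Let $\mathcal G$ consist of the functions $2f_{I,J}/\gamma$ clipped to $[-1,1]$. The next lemma is an instance of the entropy bound for Rademacher averages (see Kakade, Sridharan, & Tewari, 2008).

**Lemma 2.** *For all $r$, all $x_1,\dots,x_r$, and independent uniform signs $\sigma_t$,*

$$E\max_{g\in\mathcal G}\sum_{t=1}^r\sigma_tg(x_t)\le\sqrt{Dr}.\tag{2.7}$$

**Proof.** Put $S_{ij}=\operatorname{sgn}(\omega)\sum_t\sigma_th_{ij}(x_t)$. Let $Z$ be the maximum of $\sum w_{ij}S_{ij}$ over the weights allowed in equation 2.5. For $\lambda>0$, two applications of Jensen's inequality give

$$e^{\lambda EZ}\le\frac\Lambda{n^2}\sum_{i,j}Ee^{\lambda S_{ij}}\le\Lambda e^{\lambda^2r/2}.$$

Hence $EZ\le\sqrt{2r\ln\Lambda}$. The fixed function $f_0$ contributes zero in expectation. Clipping is 1-Lipschitz, so by the contraction principle it does not increase the expected maximum (Ledoux & Talagrand, 1991). The resulting bound is $(2|\omega|/\gamma)\sqrt{2r\ln\Lambda}=\sqrt{Dr}$. ∎

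To use equation 2.7 without losing a logarithm, we follow Mathiasen, Qian, and Zhivotovskiy (2026), who build on Long (1999) and Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023). Their theorem concerns binary VC classes. The proof below is their argument, written out for the real-valued form that we need.

**Lemma 3.** *Let $\mathcal G$ be a class of functions into a fixed finite subset of $[-1,1]$ that satisfies equation 2.7. Put $\ell(g,z)=(1-yg(x))/2$, and suppose that $E\ell(g^*,z)\le\epsilon+\delta/2$ for some $g^*\in\mathcal G$. Then $C(D+L)/\kappa$ examples suffice to find a classifier with error at most $\epsilon+\delta$, with probability at least $1-\delta/2$. Objects are accessed only by evaluating members of $\mathcal G$.*

**Proof.** Fix $0<\lambda\le1/2$, to be chosen at the end.

*Step 1: a leave-one-out rule.* Fix $x_1,\dots,x_r$. For $v\in\{-1,1\}^r$, let $\rho(v)=\min_g\sum_i\ell(g,(x_i,v_i))$. Let $T$ be a uniformly random subset of the indices. Let $g_T^v$ minimize the loss on $T$, with a fixed rule for ties. Put

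$$\ell_i=\ell(g^v_T,(x_i,v_i)),\qquad w(v,i)=E[\ell_i\mid i\notin T].$$

If $v$ and $v'$ differ only at $i$, then $g_T^v=g_T^{v'}$ whenever $i\notin T$. Hence $w(v,i)+w(v',i)=1$. Set $\sigma_i=-1$ on $T$ and $\sigma_i=1$ off $T$. For any index set $J$,

$$\sum_{i\in J}w(v,i)=2E\sum_{i\in J\cap T}\ell_i+2E\sum_{i\in J}\sigma_i\ell_i\le\rho(v)+\sqrt{D|J|}.$$

The first term is bounded using the optimality of $g_T^v$ on $T$, and the second using equation 2.7.

For a subset $U$ of the cube, let $e(U)$ count the edges inside $U$. Apply the last inequality at each $v\in U$, taking for $J$ the directions of its neighbors in $U$. Summing, and using $\sqrt{D|J|}\le\lambda|J|/2+D/(2\lambda)$, gives

$$(1-\lambda)e(U)\le\sum_{v\in U}\Big(\rho(v)+\frac D{2\lambda}\Big).$$

By Hall's theorem, each edge of the cube can be assigned to an endpoint so that $v$ receives at most

$$\frac{\rho(v)+D/(2\lambda)}{1-\lambda}+1\tag{2.8}$$

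edges. When one label is hidden, the two possible labelings form an edge. Predict according to the endpoint that did not receive it. Then expression 2.8 bounds the number of leave-one-out mistakes on $v$. We put the objects in uniformly random order before applying this rule. It is then symmetric, and the same bound holds in expectation.

*Step 2: averaging.* Suppose that $\xi_t\in[0,1]$ is an adapted sequence with conditional means $\mu_t$. Each of the inequalities

$$\sum\xi_t\le(1+\lambda)\sum\mu_t+\frac\zeta\lambda,\qquad(1-\lambda)\sum\mu_t\le\sum\xi_t+\frac\zeta\lambda\tag{2.9}$$

fails with probability at most $e^{-\zeta}$. This follows from Markov's inequality, since the conditional mean of $e^{\pm\lambda\xi_t}$ is at most $e^{(\pm\lambda+\lambda^2)\mu_t}$. We take $\zeta=\ln(10m/\delta)$.

Draw $z_1,\dots,z_{2m}$. For $m<t\le2m$, train the rule on $z_1,\dots,z_{t-1}$. Let $\pi_t(x)$ be its probability of predicting 1, $\xi_t$ its probability of erring on $z_t$, and $R_t$ its error under $P$. We apply equation 2.9 three times.

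In forward order, the conditional mean of $\xi_t$ is $R_t$. Thus $(1-\lambda)\sum R_t\le\sum\xi_t+\zeta/\lambda$.

In reverse order, condition on the multiset $\{z_1,\dots,z_t\}$ and on $z_{t+1},\dots,z_{2m}$. By symmetry, the conditional mean of $\xi_t$ is at most $1/t$ times expression 2.8. Since $\sum_{m<t\le2m}1/t\le1$,

$$\sum\xi_t\le(1+\lambda)\Big(\frac{Y+D/(2\lambda)}{1-\lambda}+1\Big)+\frac\zeta\lambda,\qquad Y=\sum_{t=m+1}^{2m}\frac1t\sum_{i\le t}\ell(g^*,z_i).$$

Finally, $Y$ is a combination of the independent variables $\ell(g^*,z_i)$, with coefficients in $[0,1]$ that sum to $m$. So $Y\le(1+\lambda)m(\epsilon+\delta/2)+\zeta/\lambda$. Together these bounds give

$$\frac1m\sum R_t\le(1+C\lambda)\Big(\epsilon+\frac\delta2\Big)+\frac{C(D+\zeta)}{\lambda m}.\tag{2.10}$$

*Step 3: rounding.* For $j=1,\dots,m$, let $H_j(x)=1$ exactly when $\sum_t\pi_t(x)\ge j$. The average error of the $H_j$ is within $1/m$ of the left side of equation 2.10. Select the best $H_j$ on $m$ fresh examples. After $m+1$ further uses of equation 2.9, its error obeys the bound in equation 2.10 with a larger $C\ge1$. The total failure probability is at most $(m+4)e^{-\zeta}\le\delta/2$.

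Choose $\lambda=\delta/(4C(\epsilon+\delta))$. The error is then at most $\epsilon+\delta$, provided that $m\ge16C^2(D+\zeta)/\kappa$. For $m=\lceil C'(D+L)/\kappa\rceil$ we have $\zeta\le\ln(40C')+D+4L$. The requirement therefore holds for a large absolute constant $C'$. ∎

**Theorem 3.** *For all values of the parameters,*

$$N^*\le C\Big(\frac{\sqrt B\,L}{\gamma^2}+\frac{\Psi(B)/\gamma^2+L}{\kappa+\Delta^2}\Big).$$

*The learner uses only comparisons between dissimilarities.*

**Proof.** If $\Delta^2\ge\kappa$, apply theorem 2. Otherwise apply lemma 1 with $s=\gamma/2$, which takes $C\sqrt BL/\gamma^2$ pairs. Let $g^*$ be the clipped version of $2f^*/\gamma$. Its loss vanishes when $yf^*(x)\ge\gamma/2$ and is always at most 1. Thus $E\ell(g^*,z)\le\epsilon+\delta/2$.

By lemmas 2 and 3, $C(D+L)/\kappa$ further examples suffice. Substitute equation 2.6, remove the term $\ln(4/\gamma)$ by equation 2.3, and use $1/\kappa\le2/(\kappa+\Delta^2)$. ∎

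**2.3 Necessary Sample Sizes.** In this section $\gamma\le1/8$, $\epsilon\le1/8$, and $\delta\le10^{-3}$.

**Theorem 4.** *For every $B\ge1$, the sample complexity $N^*$ is within absolute constant factors of expression 1.1, and the number of pairs in theorem 1 is optimal up to an absolute constant factor. Both statements remain true if $d$ is required to be a metric.*

We prove one proposition for each term. In all constructions the two labels are equally likely, $d$ is symmetric, $d(x,x)=0$, and all other values lie in $[6,12]$. Hence $d$ is a metric.

Write $\operatorname{aff}(Q,Q')=\int\sqrt{dQ\,dQ'}$. This quantity is multiplicative over product distributions. Le Cam's inequality states that the two error probabilities of any test between $Q$ and $Q'$ sum to at least $\operatorname{aff}(Q,Q')^2/2$ (see Tsybakov, 2009). We also use that a successful learner has expected error at most $\epsilon+2\delta$.

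*2.3.1 Anchor Problems.* Take a distribution $\nu$ on a finite set $A$, a distribution $\mu$ on $\{-1,1\}^A$, and $0<\tau\le1/2$. The objects are the positive *anchors* $a\in A$, one negative anchor $o$, and the *ordinary* objects $(v,u)\in\{-1,1\}^A\times[0,1]$.

Given the label $y$, with probability $\tau$ draw an anchor of that label, using $\nu$ when $y=1$. Otherwise draw $(yt,u)$, where $t\sim\mu$ and $u$ is independent and uniform. Between distinct objects, put

$$d(a,a')=6,\qquad d(a,o)=10,\qquad d((v,u),a)=8-v_a,$$

$$d((v,u),o)=8,\qquad d((v,u),(v',u'))=10+u+u'.$$

**Lemma 4.** *For a distribution $\nu'$ on $A$, write $\bar t=\sum_a\nu'(a)t_a$. The anchor problem is $(\epsilon,\gamma,B)$-good in each of these cases:*

1. *$\tau=1/W$, $\nu'=\nu$, and $(1-\tau)\mu(\bar t<\gamma)\le\epsilon$.*
2. *$\tau=1/2$, $\nu'\le W\nu$, and $(1-\tau)\mu(\bar t<4\gamma)\le\epsilon$.*

**Proof.** In case 1, take $q_+=\nu'$ and let $q_-$ be concentrated at $o$. The probability in equation 2.1 is 1 for an anchor and $(1+\bar t)/2$ for an ordinary example.

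In case 2, obtain $q_+$ from $p_+$ by replacing $\nu$ with $\nu'$, and take $q_-=p_-$. For an anchor $x$, the comparison in equation 2.1 succeeds whenever $x'$ or $x''$ is an anchor. This has probability $3/4$.

For an ordinary $x$, there are four equally likely situations. The success probability is $(1+\bar t)/2$ if $x'$ and $x''$ are both anchors, 1 if only $x'$ is, 0 if only $x''$ is, and $1/2$ if neither is. The average is $1/2+\bar t/8$. ∎

*2.3.2 The Cost of Representing a Classifier.* The first bound holds even when the learner knows the problem. It therefore also applies to existence statements such as theorem 1.

**Proposition 1.** *There is an $(\epsilon,\gamma,B)$-good metric problem on which success requires $N\ge c\sqrt BL/\gamma^2$, even if the learner knows $P$ and $d$. If the classifier may access $x$ only through $h_{11}(x),\dots,h_{NN}(x)$, then success requires $N\ge cBL/\gamma^2$.*

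**Proof.** Put $(\tau,\theta)=(1/W,\gamma)$ if $W\ge2$, and $(\tau,\theta)=(1/2,4\gamma)$ otherwise. Let $\nu'=\nu$ be uniform.

Under $\mu$, with probability $2\epsilon/(1-\tau)$ let $t$ be one of the two constant vectors, chosen uniformly. Otherwise let $t$ have independent coordinates of mean $\sqrt2\,\theta$, conditioned on $\bar t\ge\theta$. Take $A$ so large that this conditioning changes the law by at most $\delta$ in total variation. By lemma 4, the problem is good.

The first part of $\mu$ accounts for mass $2\epsilon$ under $P$. On it the object is independent of the label, so it contributes error $\epsilon$. The second part accounts for mass $1-\tau-2\epsilon\ge1/4$.

Suppose that $K$ of the sampled objects lie in $A$. The dissimilarities from a fresh ordinary object $(v,u)$ to the sample reveal only $u$ and at most $K$ coordinates of $v$. Without the conditioning, the affinity between the two labels is $\sqrt{1-2\theta^2}$ per coordinate. So the conditional error on the second part is at least $\frac14(1-2\theta^2)^K-\delta$.

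Only $2N$ of the draws can land in $A$, each with probability at most $\tau$. Success therefore implies

$$3\delta\ge\tfrac1{16}E(1-2\theta^2)^K\ge\tfrac1{16}(1-2\tau\theta^2)^{2N}\ge\tfrac1{16}e^{-8N\tau\theta^2}.$$

The first claim follows because $\tau\theta^2\le16\gamma^2/W$.

On fresh ordinary objects, $h_{ii}$ is constant unless both $a_i$ and $b_i$ are anchors. This has probability $\tau^2$. Repeating the argument with $\tau^2\theta^2\le16\gamma^2/B$ proves the second claim. ∎

*2.3.3 The Cost of Learning the Reweighting.* We next show that reweighting can prescribe the labels of order $\Psi(B)/\gamma^2$ groups of objects independently. The remaining step is the usual hypercube argument (see Devroye & Lugosi, 1995).

**Proposition 2.** *If $\gamma\le\beta/4$, then $N^*\ge c\Psi(B)/(\gamma^2\kappa)$.*

**Proof.** Let $r=\lfloor\log_2(W/\beta)\rfloor\ge1$. Let $l$ be the largest odd integer not exceeding $\max(1,\beta^2/(48\gamma^2))$, and put $M=rl$. Since $1-1/B\le2\beta$ and $B^2/(B-1)\le(W/\beta)^3$, we have $M\ge c\Psi(B)/\gamma^2$.

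Let $m_l$ be the expected absolute value of the mean of $l$ independent uniform signs. Then $m_1=1$, and Hölder's inequality with the second and fourth moments gives $m_l\ge1/\sqrt{3l}$. Thus $\beta m_l\ge4\gamma$.

Take $A=\{-1,1\}^M$ with $\nu$ uniform, and split the coordinates into $r$ blocks of size $l$. For $\sigma\in\{-1,1\}^M$, let $\nu_\sigma$ be $\nu$ conditioned on $\sum_i\sigma_ia_i>0$ within every block. Then $\nu_\sigma\le2^r\nu$ and $E_{\nu_\sigma}[\sigma_ia_i]=m_l$ for every $i$. Set

$$\nu'=\nu_\sigma\ \text{ if }W\ge2,\qquad \nu'=W\nu-\beta\nu_{-\sigma}\ \text{ if }W<2.$$

Since $2^r\le W/\beta$, in both cases $\nu'$ is a probability distribution with $\nu'\le W\nu$. Also $E_{\nu'}[\sigma_ia_i]=\beta m_l\ge4\gamma$.

Define $t^i\in\{-1,1\}^A$ by $t^i_a=a_i$, and put $\alpha=20\delta$. For each $i$, let $\mu$ give mass $2(\epsilon+\alpha)/M$ to $\sigma_it^i$ and mass $2\epsilon/M$ to $-\sigma_it^i$. Put the remaining mass on the all-ones vector. With $\tau=1/2$, lemma 4 shows that the resulting problem $P_\sigma$ is good. The metric does not depend on $\sigma$.

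For a classifier $H$, let $e_i$ be the probability that $\chi H(\chi t^i,u)\ne\sigma_i$, where $\chi$ is a uniform sign and $u$ is uniform. The error of $H$ under $P_\sigma$ is at least

$$\epsilon+\frac\alpha M\sum_{i=1}^Me_i.$$

If $\sigma$ and $\sigma'$ differ only at $i$, then each of the $3N$ draws has affinity

$$1-\frac{(\sqrt{\epsilon+\alpha}-\sqrt\epsilon)^2}M\ge1-\frac{400\kappa}M .$$

For $N\le M/(4800\kappa)$, the squared affinity of the whole sample is at least $1/2$. By Le Cam's inequality, $Ee_i\ge1/8$ on average over $\sigma$. Hence some $P_\sigma$ forces expected error at least $\epsilon+2.5\delta$, and the learner does not succeed. ∎

*2.3.4 The Threshold.* The last construction shows that the constant $\gamma_*$ and the factor $\Delta^{-2}$ in theorem 2 belong to the problem itself.

**Proposition 3.** *For every $B\ge1$, $N^*\ge cL/(\kappa+\Delta^2)$.*

**Proof.** An object has a type in $\{-1,0,1\}$ and a tag $u\in[0,1+\beta]$. Two distinct objects are at distance $7+(u+u')/2$ if either has type 0. Otherwise their distance is 6 for equal types and 10 for opposite types.

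We define problems $P_\sigma$ for $\sigma=\pm1$. Given the label $y$, the type and the tag are independent, and the type is either 0 or $y$.

- If $y=-\sigma$, type 0 has probability $2\epsilon$, and the tag is uniform.
- If $y=\sigma$, type 0 has probability $2\epsilon+6\delta$. The uniform density of the tag is multiplied by $1+4\Delta$ on $[0,1/2]$ and by $1-4\Delta$ on $(1/2,1]$.

Let $q_\sigma$ be $p_\sigma$ conditioned on $u\le1$, and let $q_{-\sigma}$ be $p_{-\sigma}$ conditioned on $u\ge\beta$. Both density ratios are at most $1+\beta\le W$.

For an example of nonzero type, the comparison in equation 2.1 can fail only if $x'$ and $x''$ both have type 0. This has probability $2\epsilon(2\epsilon+6\delta)\le(1-\gamma)/2$.

For an example of type 0 and label $\sigma$, the comparison succeeds with probability

$$\Pr(u'<u'')=1-E(u'-\beta)_+ .$$

If $u'$ were uniform on $[0,1]$, this would equal $1-(1-\beta)^2/2=(1+\gamma_*)/2$. When $\Delta>0$, we have $\beta\le\gamma_*<1/8$. The change of density moves mass $2\Delta$ of $u'$ from $(1/2,1]$ to the left by $1/2$, and each moved point lowers $(u'-\beta)_+$ by at least $1/4$. So the success probability is at least $(1+\gamma_*+\Delta)/2\ge(1+\gamma)/2$. The remaining examples have mass $\epsilon$, and both problems are good.

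On type 0, the two joint distributions differ exactly by a flip of the label. The errors of any classifier under them thus sum to at least $2\epsilon+3\delta$. A successful learner therefore gives a test for $\sigma$ with both error probabilities at most $\delta$.

For densities $p,p'$ we have $1-\operatorname{aff}\le\frac12\int(p-p')^2/(p+p')$. Applied to the type and to the tag, this shows that each draw has affinity at least

$$1-23\kappa-8\Delta^2\ge e^{-46(\kappa+\Delta^2)}.$$

Le Cam's inequality gives $2\delta\ge\frac12e^{-276N(\kappa+\Delta^2)}$, which proves the claim. ∎

When $\epsilon=0$ and $\Delta=0$, this proof does not use $\gamma\le1/8$. The threshold $\gamma_*$ is thus exact for all $0<\gamma\le1$.

**Proof of theorem 4.** The upper bound is theorem 3, and the optimality of theorem 1 follows from proposition 1.

If $\gamma\le\beta/4$, then $\Delta=0$, and propositions 1 to 3 supply the three terms of expression 1.1.

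Otherwise $\beta<4\gamma\le1/2$, so $B-1=\beta(2+\beta)\le10\gamma$. Equation 2.2 gives $\Psi(B)/\gamma^2\le100\ln(4/\gamma)$. By equation 2.3 with $\kappa'=\kappa+\Delta^2$, the term containing $\Psi$ is at most a constant times the sum of the other two. These are supplied by propositions 1 and 3. ∎

**2.4 Discussions of the Bounds.**

*2.4.1 Comparison to Previous Theory.* The idea of keeping only a random subset of useful reference objects is due to Balcan et al. (2008). Applied to whole pairs, it gives $O(BL/\gamma^2)$. Proposition 1 shows that no analysis can do better while the original pairing is kept. The further factor $\sqrt B$ in theorem 1 comes from pairing across the sample. The DBoost algorithm of Wang et al. already searches over such pairs, so our bounds quantify the value of that design choice.

Theorem 2 of Kar and Jain (2011) displays a number of pairs that does not involve $B$. Its Hoeffding step treats the weights as bounded by a constant, and with weights in $[-B,B]$ that step costs a factor $B^2$. By proposition 1, dependence on $B$ cannot be avoided.

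Optimal rates for VC classes (Mathiasen et al., 2026) concern a class that the learner can evaluate from the start. Here the class must be assembled from sampled objects, and its complexity depends on how much reweighting is allowed. These two features produce the term in $\sqrt B$, the function $\Psi$, and the threshold $\gamma_*$. Wang et al. obtained a learner with sample size logarithmic in $1/\delta$ for $B=1$. Theorem 2 and proposition 3 identify the full range in which this is possible.

*2.4.2 Generalized Notions of Goodness.* Wang et al. also allow the comparison $d(x,x')-d(x,x'')<v(x',x'')$ in equation 2.1, and their guarantee assumes that $v$ is known. We take $v$ antisymmetric, so that the base classifier $\operatorname{sgn}[d(x,b)-d(x,a)+v(a,b)]$ serves both labels. Theorem 1 and lemma 1 then hold with the same proofs.

The learner does not need to know $v$. Enlarge $\mathcal G$ by allowing every pair $(i,j)$ an arbitrary threshold. In lemma 2, use $(f_0,\omega,\Lambda)=(0,1,B')$ and let $S_{ij}$ be the maximum over that threshold. After the $x_t$ are sorted by $d(x_t,b_j)-d(x_t,a_i)$, the variable $S_{ij}$ is at most the sum of the maxima of two simple random walks of length $r$. The Cauchy–Schwarz inequality and Doob's $L^2$ inequality give $Ee^{\lambda S_{ij}}\le4e^{2\lambda^2r}$. So equation 2.7 holds with $D=32\gamma^{-2}\ln(4B')$. By lemma 3, a budget of

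$$C\Big(\frac{\sqrt BL}{\gamma^2}+\frac{\gamma^{-2}\ln(2B)+L}{\kappa}\Big)$$

suffices. For $B\ge2$ this matches theorem 4, so unknown thresholds cost only a constant factor.

Their most general notion lets the density bound fail on a set of mass $\eta$, and their guarantee requires $\eta\le\gamma^2\delta/(64B^2\ln(2/\delta))$. Suppose that this mass is measured under $q_\pm$. Conditioning $q_\pm$ on the complement of the set changes the probability in equation 2.1 by at most $2\eta$. The function is then good with parameters $(\epsilon,\gamma-4\eta,B/(1-\eta)^2)$, so $\eta\le\gamma/8$ is enough. If the mass is measured only under $P$, no finite sample bound holds. To see this, take the problem of proposition 1 with $\theta=\gamma$, put $q_\pm$ on the anchors, and let $\tau\to0$.

## 3 The DWinnow Algorithm

The learner of lemma 3 orients a cube and takes exponential time. When $\epsilon=0$, it can be replaced by a version of Winnow (Littlestone, 1988) that runs on the representation in equation 2.5. We call this version DWinnow.

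> **Input:** $n$ random pairs and examples $z_1,\dots,z_m$.
>
> **Initialization:** $w_{ij}=1/n^2$.
>
> **for** $t=1$ **to** $m$ **do**
> 1. Put $f_t=f_0+\omega\sum_{i,j}w_{ij}h_{ij}$.
> 2. If $\operatorname{sgn}f_t(x_t)\ne y_t$, multiply each $w_{ij}$ by $\exp\big(\gamma y_th_{ij}(x_t)/(2\omega)\big)$ and normalize.
>
> **Output:** the majority vote of $\operatorname{sgn}f_1,\dots,\operatorname{sgn}f_m$.

**Theorem 5.** *Let $d$ be $(0,\gamma,B)$-good, and let $D$ be as in equation 2.6. Suppose that*

$$n\ge16\sqrt B\gamma^{-2}\ln(8/\delta^2),\qquad m\ge\frac{8D+16\ln(3/\delta)}\delta.$$

*Then DWinnow uses $O(n^2m)$ operations, and its error is at most $\delta$ with probability at least $1-\delta$.*

**Proof.** Take $f^*$ from the proof of lemma 1 with $s=\gamma/2$. Condition on $K\ge k$, which fails with probability at most $\delta/4$. Let $w^*$ represent $f^*$ in equation 2.5, and put $\ell_t=(1-2y_tf^*(x_t)/\gamma)_+$. Since $k\gamma^2\ge8\ln(8/\delta^2)$, equation 2.4 gives

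$$E\ell_t\le\frac2\gamma\int_{\gamma/2}^\infty e^{-ku^2/2}\,du\le\frac4{k\gamma^2}e^{-k\gamma^2/8}\le\frac{\delta^2}{50}.$$

Thus $\sum_t\ell_t\le\delta m/16$, except with probability at most $\delta/3$.

On a mistake, $y_tf_t(x_t)\le0$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(w^*\Vert w)$ by at least

$$\frac{\gamma}{2\omega^2}\,y_t\big(f^*(x_t)-f_t(x_t)\big)-\frac{\gamma^2}{8\omega^2}\ge\frac{\gamma^2}{8\omega^2}(1-2\ell_t).$$

The divergence is initially at most $\ln\Lambda$ and is never negative. The number of mistakes is therefore at most $D+2\sum_t\ell_t\le D+\delta m/8$.

Apply equation 2.9 with $\lambda=1/2$. Except with probability $\delta/3$, the errors of the $m$ classifiers sum to at most $2D+\delta m/4+4\ln(3/\delta)\le\delta m/2$. The error of their majority vote is at most twice their average error. ∎

For $\epsilon=0$ we have $\kappa=\delta$. By equations 2.3 and 2.6, DWinnow attains the bound of theorem 3 when $\Delta^2\le\delta$. The classifier of theorem 2 attains it otherwise.

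## 4 Conclusion

An $(\epsilon,\gamma,B)$-good dissimilarity function supports a classifier of margin $\gamma/2$ on $\Theta(\sqrt B\gamma^{-2}\ln(1/\delta))$ random pairs, and expression 1.1 is the number of examples needed to learn. Both are optimal up to absolute constants in the range of theorem 4. The dependence on $1/\delta$ changes from logarithmic to polynomial exactly at $\gamma=1-(2-\sqrt B)_+^2$. Our optimal learners run in polynomial time when $\epsilon=0$ or $\Delta^2\ge\kappa$. In the remaining cases the result is statistical, and we do not claim an efficient algorithm.
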